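# Limits of Universal Divergence Estimation When the Reference Sample Has Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Kulkarni, and Verdú conjectured that the divergence $D(P\|Q)$ has no universally consistent estimator when the sample from $Q$ is only stationary and ergodic. We prove that none exists even when the sample from $P$ is independent and identically distributed (i.i.d.) and the sample from $Q$ is a stationary Metropolis chain with a known Gaussian proposal. The same holds for every sampler that runs independently of the first sample and accesses $Q$ through a starting point and pointwise evaluations of an unnormalized density. The obstruction disappears if the i.i.d. sample is replaced by a second Metropolis chain. For bounded proposal densities with known positive lower bounds on bounded sets, a partition estimator that trims repeated values is then strongly consistent for all pairs of densities. We also determine which tail-rate assumptions on the density of $P$ repair the impossible case, and which mixing-rate assumptions permit estimation when the reference dynamics are unknown. In both problems, it is necessary and sufficient that the permitted rates have a common vanishing envelope.**

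***Index Terms*—Divergence, Markov chain Monte Carlo, mixing, partition estimator, stationary and ergodic data, universal consistency.**

## I. Introduction

The divergence of Kullback and Leibler [1] between distributions $P$ and $Q$ on $\mathbb R^d$, with densities $p$ and $q$ relative to a measure $\mu$, is

$$D(P\|Q)=\int p\log\frac pq\,d\mu. \tag{1}$$

We consider its estimation from samples $X_1,\dots,X_n$ with marginal $P$ and $Y_1,\dots,Y_m$ with marginal $Q$. The second is called the reference sample.

Wang, Kulkarni, and Verdú [2] estimated (1) on a partition built from the reference sample. Silva and Narayanan [3] gave further consistency results for data-dependent partitions. In [2, Sec. IV], the first sample is allowed to have memory, and it is conjectured that no estimator is consistent if the reference sample is merely stationary and ergodic. The reason offered is that a Vapnik–Chervonenkis inequality for ergodic data would yield a universal density estimator, which Adams and Nobel [4] had shown not to exist.

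Earlier negative results are of two kinds. For i.i.d. data, information measures admit no universal convergence rates [5] and no distribution-free accuracy guarantees at a fixed sample size [6]. Such results leave consistency possible. For large classes of ergodic processes, consistency itself fails in density estimation [4], forecasting [7], discrimination between processes [8], and independence testing [9]. In those constructions, the dynamics of the source are designed to defeat the given procedure. We are not aware of a published proof of the conjecture in [2].

In this paper, we prove the conjecture with the sampling mechanism fixed in advance and known to the estimator. It may be, for example, the Gaussian random-walk Metropolis algorithm. In that model the density $q$ can be estimated consistently, and so can $D(Q\|P)$. The obstruction is therefore different from the one in [4].

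We then show that adding memory to the first sample restores consistency. For Gaussian proposals, and for the wider class in Section III, the existence of an estimator of $D(P\|Q)$ that is consistent for all pairs of densities with finite divergence is as follows.

| | $Y$ i.i.d. | $Y$ Metropolis |
|---|---|---|
| **$X$ i.i.d.** | exists | **does not exist** |
| **$X$ Metropolis** | exists | exists |

The explanation is that an exact sample from $P$ finds mass carried by many narrow spikes, but cannot tell that it is so carried. A Metropolis chain for $Q$ misses the same spikes. The region then appears to be likely under $P$ and extremely unlikely under $Q$, even though $P=Q$. When both samples are Metropolis chains, repeated values reveal the spikes, and they can be discounted on both sides.

Several ingredients have precedents. Inductive constructions against a given procedure are used in [4], [7]–[9]. The effect of a rare region on the divergence is exploited in [6]. Narrow spikes are a familiar obstacle to Markov chain sampling [10].

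The paper is arranged as follows. Section II proves the impossibility result. Section III presents the trimmed estimator and identifies the tail assumptions that repair the remaining case. Section IV treats unknown dynamics, for which estimation is impossible even when $P$ is known. Section V shows by an example that the untrimmed estimator of [2] can fail on Metropolis data.

Logarithms are natural, $\|\cdot\|$ is total variation distance, and $\phi$ is the standard Gaussian density on $\mathbb R^d$. Estimators may be randomized and may take infinite values. Weak and strong consistency refer to convergence in probability and almost surely (a.s.), respectively.

## II. Divergence Estimation From a Simulated Reference Sample

### A. Black-Box Samplers

A *target* is a positive, integrable, $C^\infty$ function $f$ on $\mathbb R^d$. It determines the distribution $Q$ with density $f/\int f$.

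*Definition 1:* A *black-box sampler* is a measurable randomized algorithm that receives a starting point $Y_0\sim Q$ and may query, at adaptively chosen points, the values of $f$ and its derivatives. It has no other access to $f$. It produces each output $Y_1,Y_2,\dots$ after a.s. finitely many queries.

The basic example is the Metropolis–Hastings algorithm [11] with proposal density $k$. From the state $x$, it draws $y$ from $k(x,\cdot)$ and moves there with probability

$$\min\left\{1,\frac{f(y)k(y,x)}{f(x)k(x,y)}\right\}. \tag{2}$$

Otherwise it stays at $x$. We call the resulting stationary reversible process a *Metropolis chain*. Definition 1 also covers the usual discrete-time Langevin, Hamiltonian, and adaptive samplers.

Throughout this section, $X_1,X_2,\dots$ are i.i.d. with density $p$ and are independent of the sampler. Call the pair $(p,f)$ *regular* if both functions are positive and $C^\infty$ and equal $\phi$ outside a compact set. For a regular pair, $dP/dQ$ is bounded above and away from zero.

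*Theorem 1:* Fix a black-box sampler and sample sizes $(n_i,m_i)_{i\ge1}$. Let $\hat D_i$ be estimators based on $X_1,\dots,X_{n_i}$ and $Y_1,\dots,Y_{m_i}$ such that, for every regular pair,

$$\Pr\{\hat D_i\ge D(P\|Q)-1\}\to1. \tag{3}$$

Then there are a positive $C^\infty$ probability density $q$ and indices $i_1<i_2<\cdots$ such that, when $p=f=q$,

$$D(P\|Q)=0\qquad\text{and}\qquad \hat D_{i_j}\to\infty\quad\text{a.s.} \tag{4}$$

The Metropolis chain with $k(x,y)=\phi(y-x)$ is ergodic (see Lemma 4), so Theorem 1 proves the conjecture in [2].

Theorem 1 also applies to two-sample tests. Suppose a test rejects the hypothesis $P=Q$ with probability tending to one for every regular pair with $P\ne Q$. Put $\hat D_i=\infty$ on rejection and $\hat D_i=0$ otherwise. Then (3) holds, so for some smooth $P=Q$ the false-alarm probability tends to one along a subsequence.

### B. Inconsistency Analysis

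For fixed $n$ and $m$, let $\mathcal L(p,f)$ be the law of $(X_1,\dots,X_n,Y_1,\dots,Y_m)$. The first lemma shows that mass removed from the target can be put back so that neither sample is likely to reveal the change.

Let $\psi$ be a $C^\infty$ probability density supported in the unit ball, and put $\psi_\sigma(x)=\sigma^{-d}\psi(x/\sigma)$.

*Lemma 1:* Let $q$ be a positive $C^\infty$ probability density. Let $h$ be a compactly supported $C^\infty$ function with $0\le h<q$ and $\epsilon=\int h>0$. Draw $\xi_1,\dots,\xi_N$ independently from $h/\epsilon$, and set

$$q_\xi(x)=q(x)-h(x)+\frac\epsilon N\sum_{l=1}^N\psi_\sigma(x-\xi_l). \tag{5}$$

Then

$$\limsup_{\sigma\to0}\big\|\mathrm E_\xi\,\mathcal L(q_\xi,q_\xi)-\mathcal L(q,q-h)\big\|\le\epsilon+\frac{n^2}N. \tag{6}$$

*Proof:* Write $f=q-h$. Given $\xi$, let $X$ be an i.i.d. sample from $q_\xi$. Let $Y'$ be a run of the sampler on the target $f$, independent of $(\xi,X)$.

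The density $q_\xi$ is a mixture in which $f/(1-\epsilon)$ has weight $1-\epsilon$. We can therefore start a run $Y$ on the target $q_\xi$ at $Y_0=Y_0'$ with probability $1-\epsilon$, using an independent coin. Give both runs the same internal randomness. If they start together, their first $m$ outputs agree unless a query made by $Y'$ before its $m$th output is within distance $\sigma$ of some $\xi_l$.

These queries are finite in number and independent of $\xi$, which has a density. Their minimum distance from the $\xi_l$ is thus a.s. positive. Hence the law of $(X,Y)$ is within $\epsilon+o(1)$ of the law of $(X,Y')$, which is a product.

It remains to examine the law of $X$, averaged over $\xi$. With probability $1-\epsilon$, an observation is drawn from $f/(1-\epsilon)$. Otherwise it selects a uniform index $l$ and is drawn from $\psi_\sigma(\cdot-\xi_l)$. Whenever an index is selected again, replace its center by a fresh draw from $h/\epsilon$. This changes the sample with probability at most $n^2/N$ and makes it i.i.d. with density $f+h*\psi_\sigma$. The law of that sample is within $n\int|h*\psi_\sigma-h|=o(1)$ of the law of an i.i.d. sample from $q$. □

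The second lemma protects each stage of the construction from the later ones.

*Lemma 2:* Let $q$ be a positive $C^\infty$ probability density and let $\eta>0$. There is a radius $\rho$ such that

$$\|\mathcal L(\tilde q,\tilde q)-\mathcal L(q,q)\|\le\eta$$

for every positive $C^\infty$ probability density $\tilde q$ that equals $q$ on $B(\rho)=\{|x|<\rho\}$.

*Proof:* Choose $\rho$ so that, under $q$, the points $X_1,\dots,X_n,Y_0$ and all queries preceding the $m$th output lie in $B(\rho)$ with probability at least $1-\eta$. Couple each draw from $q$ with a draw from $\tilde q$ that equals it whenever it lies in $B(\rho)$. With the same internal randomness, the two data sets agree on the stated event. □

*Proof of Theorem 1:* For use in Section III-C, we construct a density $q_J$ for every set $J\subseteq\mathbb N$. Begin with $q_\emptyset=\phi$ and $\rho_0=1$. Before stage $j$, we have positive smooth probability densities $q_J$, $J\subseteq\{1,\dots,j-1\}$, all equal to $\phi$ outside $B(\rho_{j-1})$.

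Choose an open unit ball $A_j$, disjoint from $B(\rho_{j-1})$, with $\int_{A_j}\phi\le4^{-j}$. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $A_j$, equal to one on a smaller ball $A'$. Put $h=(1-\delta)\chi\phi$. Each pair $(q_J,q_J-h)$ is regular, and its divergence is

$$-\int\phi\log\big(1-(1-\delta)\chi\big)+\log\Big(1-\int h\Big)\ \ge\ \log\frac1\delta\int_{A'}\phi-\log2. \tag{7}$$

Choose $\delta\in(0,1)$ so that this is at least $j+1$. By (3), there is an index $i_j$, larger than those already chosen, such that

$$\Pr\{\hat D_{i_j}\ge j\}\ge1-2^{-j}$$

for each of these finitely many pairs.

Apply Lemma 1 to each $q_J$ with sample sizes $(n_{i_j},m_{i_j})$. Since $\int h\le4^{-j}$, we may take $N$ large and then $\sigma$ small so that the distance in (6) is at most $2^{-j}$ and all the bumps in (5) are supported in $A_j$. Some value of $\xi$ then gives

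$$\Pr\{\hat D_{i_j}\ge j\}\ge1-2\cdot2^{-j}$$

for the pair $(q_\xi,q_\xi)$. Define $q_{J\cup\{j\}}$ to be this $q_\xi$.

Finally, choose $\rho_j\ge\rho_{j-1}+1$ so that $A_j\subset B(\rho_j)$ and Lemma 2 holds with $\eta=2^{-j}$ for every $q_{J\cup\{j\}}$ at these sample sizes. This completes stage $j$.

For infinite $J$, let $q_J$ equal $q_{J\cap\{1,\dots,j\}}$ on $B(\rho_j)$ for every $j$. These prescriptions are compatible and define a positive smooth function. It is a probability density because each $A_j$ retains its Gaussian mass. By the choice of $\rho_j$, when $p=f=q_J$,

$$\Pr\{\hat D_{i_j}\ge j\}\ge1-3\cdot2^{-j},\qquad j\in J. \tag{8}$$

Taking $J=\mathbb N$ and applying the Borel–Cantelli lemma gives (4). □

## III. A Scheme to Restore Consistency

### A. The Trimmed Partition Estimator

We now drop all smoothness assumptions. Let $\mu$ be an atom-free $\sigma$-finite Borel measure on $\mathbb R^d$, which the estimator need not know. In this section, all densities, including proposal densities, are relative to $\mu$.

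Put $\Omega_s=[-s,s)^d$ and fix known numbers $b_s\in(0,1]$. Call a proposal density $k$ *admissible* if

$$\sup k<\infty\qquad\text{and}\qquad k\ge b_s\ \text{ on }\Omega_s\times\Omega_s\ \text{ for all large }s. \tag{9}$$

With Lebesgue measure and $b_s=e^{-s^3}$, every nondegenerate Gaussian random-walk proposal is admissible. An *independence sampler* draws its proposals i.i.d. from a fixed atom-free law. It is covered by taking $\mu$ to be that law and $k\equiv1$.

Let $\pi_s$ be the partition of $\Omega_s$ into half-open dyadic cubes of side $2^{-s}$, and let $T_s$ be their number. Choose $H_s\ge s^2$, for instance $H_s=s^2$, and set

$$\gamma_s=\frac1{sT_s},\qquad M_s=\left\lceil\frac{sH_s}{b_s}\right\rceil,\qquad N_s=\left\lceil\frac{s^2T_sM_s}{b_s\gamma_s^4}\right\rceil. \tag{10}$$

An observation is counted only if its sequence moves soon afterward. For $I\in\pi_s$, let

$$\begin{aligned}
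\hat P_s(I)&=\frac1{N_s}\sum_{t=1}^{N_s}1\{X_t\in I,\ \ X_t,\dots,X_{t+s}\text{ not all equal}\},\\
\hat Q_s(I)&=\frac1{N_s}\sum_{t=1}^{N_s}1\{Y_t\in I,\ \ Y_t,\dots,Y_{t+M_s}\text{ not all equal}\}.
\end{aligned} \tag{11}$$

The estimate is

$$\hat D_s=\sum_{I\in\pi_s}\hat P_s(I)\log\frac{\hat P_s(I)}{\hat Q_s(I)+\gamma_s}, \tag{12}$$

where $s$ is the largest integer with $N_s+M_s\le\min(n,m)$. If there is none, the estimate is zero. An i.i.d. sample a.s. has no repeated values, so it is not trimmed.

The regularized denominator follows the idea of [12] and [3]. The role of Metropolis holding times as importance weights is discussed in [13]. The constants in (10) are chosen to simplify the proof, and we make no claim about efficiency.

### B. Convergence Analysis

*Theorem 2:* Let $P$ and $Q$ have densities relative to $\mu$. Let each sample be either i.i.d. or a stationary Metropolis chain with an admissible proposal, excluding the combination of i.i.d. $X$ and Metropolis $Y$. Then the estimate (12) converges a.s. to $D(P\|Q)\in[0,\infty]$ as $\min(n,m)\to\infty$. The proposals may differ, and the samples may depend on each other.

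We first isolate the deterministic part of the argument.

*Lemma 3:* Let $0\le p_s\le p$ and $0\le q_s\le q$ vanish outside $\Omega_s$ and converge $\mu$-a.e. to $p$ and $q$. Write $P_s,Q_s$ for the corresponding measures. Suppose that, for all large $s$,

$$\frac{p_s}{q_s}\le1+\frac{2p}q\qquad\text{on }\{p_s>0,\ q>0\}, \tag{13}$$

and that numbers $\hat P_s(I),\hat Q_s(I)\in[0,1]$ satisfy

$$|\hat P_s(I)-\kappa_sP_s(I)|\le\gamma_s^2,\qquad|\hat Q_s(I)-\kappa_s'Q_s(I)|\le\gamma_s^2 \tag{14}$$

for all $I\in\pi_s$, where $\kappa_s,\kappa_s'\to1$. Then $\hat D_s\to D(P\|Q)$.

*Proof:* By (14), dominated convergence, and $T_s\gamma_s=1/s$,

$$\sum_I|\hat P_s(I)-P(I)|\to0,\qquad\sum_I|\hat Q_s(I)+\gamma_s-Q(I)|\to0. \tag{15}$$

Fix $l$, and group the cells of $\pi_s$ according to the partition $\pi_l\cup\{\Omega_l^c\}$. By the log-sum inequality, (15), and the lower semicontinuity of $x\log(x/y)$, the limit inferior of $\hat D_s$ is at least the divergence of $P$ from $Q$ on that partition. These partitions are nested and generate the Borel sets, so their divergences increase to $D(P\|Q)$ [14]. This proves the lower bound.

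For the upper bound, assume $D(P\|Q)<\infty$. The denominators in (12) lie in $[\gamma_s,2]$. Replacing $\hat P_s(I)$ by $\kappa_sP_s(I)$ therefore changes each term by $O(\gamma_s^2\log(1/\gamma_s))$, and the sum by $o(1)$. Also, $\hat Q_s(I)+\gamma_s\ge\kappa_s'Q_s(I)$. The log-sum inequality now gives

$$\hat D_s\le\kappa_s\int p_s\log\frac{p_s}{q_s}\,d\mu+o(1).$$

The integrand converges a.e. to $p\log(p/q)$. By (13), it is at most $p\log(1+2p/q)$, which is integrable. The reverse Fatou lemma completes the proof. □

A Metropolis chain has no convergence rate that is valid for all targets. The next lemma shows that, after trimming, all the slow convergence is carried by one scalar factor common to every cell. Let $a(x)$ be the probability of accepting a proposal from $x$.

*Lemma 4:* A stationary Metropolis chain $Y$ with target density $q$ and an admissible proposal is ergodic. Moreover, there are a set $\Lambda$ with $Q(\Lambda)>0$ and a constant $C$ with the following property. For all large $s$ and all integers $M,N\ge1$, the function $w=1-(1-a)^M$ satisfies

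$$qw\le CM,\qquad\frac1w\le1+\frac{C(1+q)}{Mb_s}\qquad\text{on }\Omega_s\cap\{q>0\}. \tag{16}$$

For every Borel set $I\subseteq\Omega_s$,

$$\mathrm E\left(\frac1N\sum_{t=1}^NZ_t-\frac{\sum_{t=1}^N1_\Lambda(Y_t)}{NQ(\Lambda)}\int_Iw\,dQ\right)^2\le\frac{CM}{b_sN}, \tag{17}$$

where $Z_t=1\{Y_t\in I,\ Y_t,\dots,Y_{t+M}\text{ not all equal}\}$.

*Proof:* Put $F(x,y)=\min\{q(x)k(x,y),\,q(y)k(y,x)\}$. The transition operator $K$ is a self-adjoint contraction on $L^2(Q)$, with Dirichlet form

$$\mathcal E(v)=\langle v,(1-K)v\rangle=\frac12\iint F(x,y)\,(v(x)-v(y))^2\,\mu(dx)\mu(dy).$$

By (9), $F>0$ on $\{q>0\}^2$. Every invariant function is therefore constant, and the chain is ergodic.

Choose a bounded set $\Lambda$ with $Q(\Lambda)>0$ on which $0<q\le c$ for some finite $c$. For large $s$, $x\in\Omega_s$, and $y\in\Lambda$,

$$F(x,y)\ge b_s\min\{q(x),q(y)\}\ge\frac{b_s\,q(x)q(y)}{q(x)+c}. \tag{18}$$

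Since $q(x)a(x)=\int F(x,y)\mu(dy)$, we obtain

$$qa\le\sup k,\qquad a\ge\frac{b_sQ(\Lambda)}{q+c}\quad\text{on }\Omega_s\cap\{q>0\}. \tag{19}$$

Together with $Ma/(1+Ma)\le w\le Ma$, this proves (16).

Put $g=w1_I$. Because $\mu$ is atom-free, an accepted proposal a.s. changes the state. Thus $Z_t-g(Y_t)$ has conditional mean zero given the chain up to time $t$, and it is determined by time $t+M$. These differences are bounded by one and are uncorrelated at lags of at least $M$, so

$$\mathrm E\Big(\frac1N\sum_{t=1}^N(Z_t-g(Y_t))\Big)^2\le\frac{2M}N. \tag{20}$$

It remains to bound the average of $g_0=g-1_\Lambda\int g\,dQ/Q(\Lambda)$. We use the variational method of Kipnis and Varadhan [15]. For $v\in L^2(Q)$,

$$\langle g_0,v\rangle=\frac1{Q(\Lambda)}\int_I\int_\Lambda g(x)\,(v(x)-v(y))\,Q(dy)Q(dx).$$

By the Cauchy–Schwarz inequality, (18), and (16),

$$\langle g_0,v\rangle^2\le\frac{2\mathcal E(v)}{b_sQ(\Lambda)}\int g^2(q+c)\,dQ\le\Gamma\,\mathcal E(v),\qquad\Gamma=\frac{C'M}{b_s}, \tag{21}$$

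where $C'$ depends only on the chain.

Take $v=(1+\eta-K)^{-1}g_0$ with $\eta>0$. Then $\mathcal E(v)\le\langle g_0,v\rangle$, so (21) gives $\langle g_0,v\rangle\le\Gamma$. Letting $\eta\downarrow0$ shows that the spectral measure $\nu$ of $g_0$ satisfies $\int(1-\lambda)^{-1}\nu(d\lambda)\le\Gamma$.

For $-1\le\lambda<1$, we have $\sum_{t,u=1}^N\lambda^{|t-u|}\le2N/(1-\lambda)$. For $\lambda\ge0$ this follows from the geometric series. For $\lambda<0$ the sum is at most $N$, by the alternating series bound. Consequently,

$$\mathrm E\Big(\frac1N\sum_{t=1}^Ng_0(Y_t)\Big)^2\le\frac{2\Gamma}N.$$

Combining this with (20) proves (17). □

*Proof of Theorem 2:* If $Y$ is a Metropolis chain, let $q_s=qw1_{\Omega_s}$, with $M=M_s$ in Lemma 4, and let

$$\kappa_s'=\frac1{N_sQ(\Lambda)}\sum_{t=1}^{N_s}1_\Lambda(Y_t).$$

Then $q_s\to q$ because $a>0$, and $\kappa_s'\to1$ a.s. by the ergodic theorem. If $Y$ is i.i.d., let $q_s=q1_{\Omega_s}$ and $\kappa_s'=1$. Define $p_s$ and $\kappa_s$ in the same way, with $M=s$.

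By Chebyshev's inequality and (17), or the binomial variance in the i.i.d. case, the probability that (14) fails for some cell is

$$O\Big(\frac{T_sM_s}{b_sN_s\gamma_s^4}\Big)=O(s^{-2}).$$

Hence (14) a.s. holds for all large $s$. Independence between the samples is not used.

If $Y$ is i.i.d., (13) is immediate. Otherwise $X$ is also a Metropolis chain, and (16) gives $p_s\le Cs\le H_s$ for large $s$. The second part of (16), applied to $Y$, then yields

$$\frac{p_s}{q_s}\le\frac{p_s}q\Big(1+\frac{C(1+q)}{sH_s}\Big)\le\Big(1+\frac C{sH_s}\Big)\frac pq+\frac Cs. \tag{22}$$

This implies (13), and Lemma 3 applies. □

Consider again the data of Theorem 1, with an admissible Metropolis sampler. Exchanging the roles of the samples in Theorem 2 gives a strongly consistent estimator of $D(Q\|P)$. Furthermore, the second limit in (15) concerns $Y$ alone. It shows that the histogram with cell masses $\hat Q_s(I)$ converges a.s. to $q$ in $L^1$.

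### C. The Remaining Case

The bound $p_s\le H_s$ in (22) is what an i.i.d. first sample fails to provide. It can be recovered if the values $p(X_t)$ are available, by discarding the observations with $p(X_t)>H_s$. We now determine when a tail assumption can take the place of this knowledge.

*Definition 2:* A *rate* is a nonincreasing function $r$ on $[1,\infty)$ with $1/t\le r(t)\to0$. A family $\mathcal R$ of rates has an *envelope* if there is a positive function $r^*(t)\to0$ such that each $r\in\mathcal R$ is $O(r^*(t))$ as $t\to\infty$. The implied constant may depend on $r$.

The polynomial rates have an envelope. The family of all rates does not.

*Theorem 3:* Let $\mu$ be Lebesgue measure, and fix an admissible proposal and a family $\mathcal R$ of rates. Let $X$ be i.i.d. and let $Y$ be an independent stationary Metropolis chain. Consider all pairs of densities with $D(P\|Q)<\infty$ and

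$$P\{x:p(x)>t\}=O(r(t))\quad\text{for some }r\in\mathcal R. \tag{23}$$

If $\mathcal R$ has an envelope, then (12), with suitable $H_s$, is strongly consistent on this class. Otherwise no estimator is weakly consistent on the class, along any prescribed sequence of sample sizes.

For example, the assumption $\int p\log^+p<\infty$ is sufficient.

*Lemma 5:* If $\mathcal R$ has no envelope and $1\le t_1<t_2<\cdots\to\infty$, then some $r\in\mathcal R$ satisfies $r(t_j)\ge2^{-j}$ for infinitely many $j$.

*Proof:* Otherwise, by monotonicity, the function equal to $2^{-j}$ on $[t_j,t_{j+1})$ would be an envelope. □

*Proof of Theorem 3:* Given an envelope, choose $H_s\ge s^2$ with $r^*(H_s)\le\gamma_s^2/s$. Put $p_s=p\,1\{p\le H_s\}1_{\Omega_s}$ and $\kappa_s=1$. For large $s$, (23) gives $|P(I)-P_s(I)|\le\gamma_s^2/2$ for every cell. Chebyshev's inequality and the Borel–Cantelli lemma give the same bound for $|\hat P_s(I)-P(I)|$, a.s. for all large $s$. Treating $Y$ as in Theorem 2, we obtain (14) and (22), and Lemma 3 applies.

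Conversely, suppose that $\mathcal R$ has no envelope and that some estimator is weakly consistent. The class contains all regular pairs, so the construction in Theorem 1 applies. Choose $1\le t_1<t_2<\cdots\to\infty$ such that $t_j$ bounds all the densities $q_J$ with $J\subseteq\{1,\dots,j\}$. Take $r$ from Lemma 5, and let $J=\{j:r(t_j)\ge2^{-j}\}$.

The density $q_J$ is at most $t_j$ on $A_j$, and is at most one outside $\bigcup_{j\in J}A_j$. For $t\ge1$, therefore,

$$\int_{\{q_J>t\}}q_J\le\sum_{j\in J:\,t_j>t}4^{-j}\le\sum_{j\in J:\,t_j>t}2^{-j}r(t_j)\le r(t).$$

Thus $p=q=q_J$ belongs to the class, and (8) contradicts consistency. □

## IV. Sources With Unknown Memory

We now suppose that only the mixing rate of the reference source is restricted. Let $\beta(t)$ be the total variation distance between the law of $(Y_0,Y_t)$ and $Q\times Q$. For a stationary Markov chain, this is the usual coefficient of absolute regularity.

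*Theorem 4:* Let $\mathcal R$ be a family of rates. Consider independent real-valued sources with Lebesgue densities and $D(P\|Q)<\infty$, where $X$ is i.i.d., $Y$ is stationary, and $\beta(t)=O(r(t))$ for some $r\in\mathcal R$.

1. If $\mathcal R$ has an envelope, a strongly consistent estimator exists.
2. If $\mathcal R$ has no envelope, no estimator is weakly consistent along any prescribed sequence of sample sizes. This remains true if $P$ is known to be uniform on $[0,1)$, $q$ is a positive step function on $[0,1)$, and $Y$ is an independence sampler with an unknown proposal.

Since $P$ is known in part 2, the conjecture in [2] holds even if $n\to\infty$ is taken before $m\to\infty$. In contrast, Theorem 2 gives consistency when $X$ is generated with the same unknown proposal as $Y$. Such a sample can therefore be more useful than exact knowledge of $P$.

Call $u:[0,1)\to(0,1]$ a *weight* if it is measurable and equals one on $[1/2,1)$. Let $\mathcal C(q,u)$ be the stationary independence sampler with target $q$ and proposal density proportional to $uq$. By (2), it accepts a move from $x$ to $y$ with probability $\min\{1,u(x)/u(y)\}$. The next lemma uses the standard coupling of independence samplers (cf. [16]).

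*Lemma 6:* The chain $\mathcal C(q,u)$ satisfies $\beta(t)\le2\int(1-a)^t\,dQ$.

*Proof:* Start two copies at independent points $x,x'\sim Q$. Use the same proposals and the same uniform acceptance variables for both. Suppose $u(x)\le u(x')$.

The first copy accepts every proposal of weight at most $u(x)$. Until it moves, the second copy therefore has weight at least $u(x)$. When the first copy accepts, the second also accepts, and the copies coincide from then on. Allowing for either order of $u(x)$ and $u(x')$, the probability that they differ at time $t$ is at most $2\int(1-a)^t\,dQ$. Finally, the start of one copy and the state of the other at time $t$ have joint law $Q\times Q$. □

*Proof of Theorem 4:* For part 1, we may assume $r^*$ is bounded. Use (12) with untrimmed empirical frequencies. For either sample, the variance of a frequency based on $N$ observations is $O(v_N)$, uniformly over sets, where

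$$v_N=\frac1N\Big(1+\sum_{t=1}^Nr^*(t)\Big)\to0.$$

Choose $N_s$ so that $T_sv_{N_s}\gamma_s^{-4}\le s^{-2}$. Lemma 3 then applies a.s., with $p_s=p1_{\Omega_s}$, $q_s=q1_{\Omega_s}$, and $\kappa_s=\kappa_s'=1$.

For part 2, suppose that $\hat D_i$ is weakly consistent. Since $P$ is fixed, $X$ can be regarded as internal randomness of the estimator. We construct weights $u_J$, starting from $u_\emptyset=1$ and $\epsilon_1=1/4$. Before stage $j$, we have $\epsilon_j\le4^{-j}$ and step weights $u_J$, $J\subseteq\{1,\dots,j-1\}$, all equal to one on $[0,2\epsilon_j)$.

Put $A_j=[\epsilon_j,2\epsilon_j)$. Let $q$ be proportional to $1/L$ on $A_j$ and to one elsewhere, with the integer $L$ so large that

$$D(P\|Q)\ge\epsilon_j\log L-\log2\ge j+1.$$

Each $\mathcal C(q,u_J)$ has $a\ge\min u_J>0$. By Lemma 6, it mixes geometrically and belongs to the class. Choose $i_j$, larger than the earlier indices, such that $\Pr\{\hat D_{i_j}\ge j\}\ge1-2^{-j}$ for all these chains. Write $m=m_{i_j}$.

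Divide $A_j$ into $N$ equal intervals, and divide each interval into $L$ equal pieces. Select one piece of each interval, uniformly and independently, and let $S$ be their union. Let $u_S$ equal $\eta_j\in(0,1)$ on $A_j\setminus S$ and equal $u_J$ elsewhere. We claim that the law of $m$ observations from $\mathcal C(1,u_S)$, averaged over $S$, is within

$$\epsilon_j+m\eta_j+\frac{m^2}N \tag{24}$$

of the law of $m$ observations from $\mathcal C(q,u_J)$.

Both samples are the same function of $m$ driving points (the initial state and the proposals), the weights at those points, and independent uniform variables. For $\mathcal C(1,u_S)$, conditioning the driving points to avoid $A_j\setminus S$ changes their law by at most $\epsilon_j+m\eta_j$.

The set $S$ occupies a fraction $1/L$ of each interval. Hence each conditioned point has the same law outside $A_j$, and the same probability of falling in each of the $N$ intervals, as its counterpart for $\mathcal C(q,u_J)$. With probability at least $1-m^2/N$, no interval contains two driving points. Given any such assignment of points to intervals, averaging over $S$ makes the points independent and uniform on their intervals. Since $u_S=u_J$ at all the conditioned points, (24) follows.

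Choose $\eta_j$ and $N$ so that (24) is at most $2^{-j}$. For each $J$, some $S$ then gives $\Pr\{\hat D_{i_j}\ge j\}\ge1-2\cdot2^{-j}$ under $\mathcal C(1,u_S)$. Call this weight $u_{J\cup\{j\}}$. Complete the stage by putting

$$\epsilon_{j+1}=\min\{\epsilon_j/4,\ 2^{-j}/(4m)\}.$$

For infinite $J$, let $u_J$ be the pointwise limit of $u_{J\cap\{1,\dots,j\}}$. These two weights differ only on $[0,2\epsilon_{j+1})$. With the uniform target and either weight, a driving point falls there with probability at most $4\epsilon_{j+1}$. Conditionally on falling elsewhere, it has the same law under both weights. The laws of $m$ observations thus differ by at most $4m\epsilon_{j+1}\le2^{-j}$. Under $\mathcal C(1,u_J)$, we therefore have $P=Q$ and

$$\Pr\{\hat D_{i_j}\ge j\}\ge1-3\cdot2^{-j},\qquad j\in J. \tag{25}$$

It remains to choose $J$ so that this chain is in the class. Its acceptance probability equals one where $u_J=1$. It is at least $u_J/2$ everywhere, because a proposal falls in $[1/2,1)$ with probability at least $1/2$. Lemma 6 gives

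$$\beta(t)\le2\sum_{j\in J}4^{-j}e^{-t\eta_j/2}. \tag{26}$$

Choose $1\le t_1<t_2<\cdots\to\infty$ with $e^{-t\eta_j/2}\le1/t$ for $t\ge t_j$. Take $r$ from Lemma 5 and let $J=\{j:r(t_j)\ge2^{-j}\}$. For $t\le t_j$, the $j$th term of the sum in (26) is at most $2^{-j}r(t_j)\le2^{-j}r(t)$. For $t>t_j$, it is at most $4^{-j}/t\le2^{-j}r(t)$. Hence $\beta(t)\le2r(t)$, and (25) contradicts consistency. □

## V. An Example

Algorithm A of [2] divides the line into $T_m$ intervals of approximately equal empirical $Q$-mass, each at most $2/T_m$. It outputs the divergence between the empirical distributions on this partition. Theorem 2 of [2] asserts consistency for ergodic $X$ and i.i.d. $Y$, and its proof lets $n\to\infty$ first. The following example shows that the conclusion does not extend to $n=m$.

*Proposition 1:* For every choice of cell counts $T_m\to\infty$, there is a density on $[0,1]$ with the following property. If $P=Q$ has this density, $Y$ is i.i.d., and $X$ is the stationary independence sampler with uniform proposals, then Algorithm A with $n=m$ tends to infinity in probability along a subsequence.

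*Proof:* Choose a positive integer $h_j$, divisible by $j$, so large that $m_j=2^{j+1}jh_j$ exceeds $m_{j-1}$ and satisfies $\log(T_{m_j}/2)\ge2^{j+1}j^3$. Let $p=h_j$ on disjoint intervals $S_j\subset[0,1]$ of lengths $2^{-j}/h_j$, and let $p=0$ elsewhere.

With probability at least $1-e^{-j}$, one of the first $m_j/2$ proposals falls in $S_j$. Immediately after the first such proposal, whether it is accepted or not, the chain is at a point where $p\ge h_j$. By (19), the acceptance probability there is at most $1/h_j$. The chain therefore stays for the next $h_j/j$ steps with probability at least $1-1/j$.

On this event, some cell has empirical $P$-mass at least $2^{-j-1}/j^2$. Merging all the other cells and applying the log-sum inequality shows that the estimate is at least

$$\frac{2^{-j-1}}{j^2}\log\frac{T_{m_j}}2-\log2\ \ge\ j-\log2. \qquad\square$$

By Theorem 2, the trimmed estimate converges a.s. to zero on the same data.

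In conclusion, memory in the reference sample prevents universal divergence estimation, even when it comes from a known Metropolis algorithm and both densities can be learned. For admissible proposals, consistency is restored by sampling $P$ with a Metropolis chain as well. Among the tail and mixing assumptions of Theorems 3 and 4, exactly those with a common vanishing envelope permit consistent estimation.
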